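\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\lmin}{\lambda^+_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[Thm]{Example}

\title{The Max-Min and Min-Max Values of Irreducible Nonnegative Biquadratic Tensors:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Cui and Qi states that the max-min and min-max values of an irreducible nonnegative biquadratic tensor $\A$ are its largest and smallest M$^+$-eigenvalues, respectively. We give a short, self-contained proof of the first assertion and show that the second is false. It fails in all dimensions $m,n\ge2$, by an arbitrarily large factor, even for positive symmetric tensors of rank one. We then prove a corrected version under the original hypotheses: the min-max value is the least M$^+$-eigenvalue of any tensor that dominates $\A$ entrywise, and it is reached by increasing only diagonal entries.

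\medskip
\noindent\textbf{Key words.} Biquadratic tensors, M$^+$-eigenvalues, Perron-Frobenius theorem, Collatz-Wielandt formula, counterexample.
\end{abstract}

\section{Introduction}

Fix integers $m,n\ge2$ and write $[n]=\{1,\dots,n\}$. A \textbf{biquadratic tensor} is a real array $\A=(a_{ijkl})$ indexed by $i,k\in[m]$ and $j,l\in[n]$. It determines the form
\[
f(\x,\y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}x_iy_jx_ky_l ,\qquad \x\in\R^m,\ \y\in\R^n .
\]
It is \textbf{symmetric} if $a_{ijkl}=a_{kjil}=a_{ilkj}$ for all indices, and its \textbf{diagonal entries} are the $a_{ijij}$. The biquadratic tensors with nonnegative entries form the set $NBQ(m,n)$. Inequalities between vectors or tensors are entrywise.

The M-eigenvalues of $\A$ are the critical values of $f$ on the product of the two unit spheres. They go back to Qi, Dai and Han \cite{QDH09} in the symmetric case and to Qi and Cui \cite{QC25} in general. Ding, Liu, Qi and Yan \cite{DLQY20} showed that the M-spectral radius of an irreducible nonnegative elasticity tensor has positive M-eigenvectors, and that other M-eigenvalues may have them too.

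Cui and Qi \cite{CQ25} attached to $\A$ a max-min value $\rho^*(\A)$ and a min-max value $\rho_*(\A)$, in parallel with the variational theory of Z-eigenvalues due to Chang, Pearson and Zhang \cite{CPZ13}. In the notation recalled in Section 2, their main theorem \cite[Theorem 4.8]{CQ25} states that every irreducible $\A\in NBQ(m,n)$ satisfies
\begin{align}
\rho^*(\A)&=\lmax(\A)=\rho_M(\A), \label{maxmin}\\
\rho_*(\A)&=\lmin(\A). \label{minmax}
\end{align}
Qi, Cui and Xu \cite[Theorem 5.1]{QCX25} later obtained a version of \eqref{maxmin} without irreducibility. Their introduction also quotes \eqref{minmax}.

The theorem cannot be proved as stated, because \eqref{minmax} is false. For the positive symmetric tensor with $f=(3x_1+x_2)^2(3y_1+y_2)^2$, the only M$^+$-eigenvalue is $100$, while $\rho_*\le96$. What we prove, for every irreducible $\A\in NBQ(m,n)$, is \eqref{maxmin} in full, together with
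\begin{equation}\label{correct}
0<\rho_*(\A)=\min_{\B\ge\A}\lmin(\B)
\end{equation}
in place of \eqref{minmax}. The only outside facts used are compactness and the Lagrange multiplier rule.

Section 2 fixes the notation. In Section 3, we prove one positivity lemma, which is our only use of irreducibility, and recover the weak Perron-Frobenius theorem of \cite{CQ25}.

In Section 4, we read off \eqref{maxmin} from one chain of inequalities. That chain also underlies the proofs in \cite{CQ25,QCX25}, so our proof of this half is a streamlining of theirs. It dispenses with the non-degeneracy condition, the semicontinuity argument and the attainment lemma of \cite{CQ25}, and with the approximation and contradiction step of \cite{QCX25}.

Section 5 contains the new results, namely the counterexamples to \eqref{minmax} and the identity in \eqref{correct}. Section 6 closes with some remarks.

\section{M$^+$-Eigenvalues and the Collatz Ratios}

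Let $\Sigma=\{(\x,\y)\in\R^m\times\R^n:\x^\top\x=\y^\top\y=1\}$, and let $\Sigma_+$ and $\Sigma_{++}$ consist of its nonnegative and its positive pairs. For $\A\in NBQ(m,n)$, put $\vg=\frac12\nabla_\x f$ and $\vh=\frac12\nabla_\y f$, that is,
\begin{equation}\label{gh}
g_i=\frac12\sum_{j,k,l}(a_{ijkl}+a_{kjil})\,y_jx_ky_l,\qquad
h_j=\frac12\sum_{i,k,l}(a_{ijkl}+a_{ilkj})\,x_ix_ky_l .
\end{equation}
These vectors satisfy
\begin{equation}\label{euler}
\x^\top\vg=\y^\top\vh=f(\x,\y).
\end{equation}

A real number $\lambda$ is an \textbf{M-eigenvalue} if $\vg=\lambda\x$ and $\vh=\lambda\y$ at some $(\x,\y)\in\Sigma$. In that case $\lambda=f(\x,\y)$ by \eqref{euler}. It is an \textbf{M$^+$-eigenvalue} if the eigenvector pair $(\x,\y)$ can be taken in $\Sigma_+$. We write $\lmax(\A)$ for the largest M-eigenvalue, $\rho_M(\A)$ for the largest absolute value of an M-eigenvalue, and $\lmin(\A)$ for the smallest M$^+$-eigenvalue. All three exist, since the eigenvector pairs form a closed subset of $\Sigma$, which meets $\Sigma_+$ by Theorem \ref{PF} below.

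On $\Sigma_{++}$, the smallest and the largest of the Collatz ratios are
\[
v(\x,\y)=\min_{i,j}\Big\{\frac{g_i}{x_i},\frac{h_j}{y_j}\Big\},\qquad
u(\x,\y)=\max_{i,j}\Big\{\frac{g_i}{x_i},\frac{h_j}{y_j}\Big\}.
\]
The max-min and min-max values of \cite{CQ25} are
\[
\rho^*(\A)=\sup_{\Sigma_{++}}v,\qquad \rho_*(\A)=\inf_{\Sigma_{++}}u .
\]

As in \cite{CQ25}, $\A$ is \textbf{irreducible} if the symmetric matrices $(a_{ijkj}+a_{kjij})_{i,k}$ for $j\in[n]$ and $(a_{ijil}+a_{ilij})_{j,l}$ for $i\in[m]$ are all irreducible. Equivalently, the positive off-diagonal entries of each of them define a connected graph.

\section{The Weak Perron-Frobenius Theorem}

We begin with the usual positivity argument of Perron-Frobenius theory. Stating it for inequalities lets it serve both $\rho^*$ and $\rho_*$.

\begin{Lem}\label{pos}
Let $\A\in NBQ(m,n)$ be irreducible and let $\mu\in\R$. If $\vg\le\mu\x$ and $\vh\le\mu\y$ at some $(\x,\y)\in\Sigma_+$, then $\mu>0$ and $(\x,\y)\in\Sigma_{++}$.
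\end{Lem}

\begin{proof}
Choose $j$ with $y_j>0$. Keeping one term of \eqref{gh} gives
\[
\mu x_i\ge g_i\ge\tfrac12(a_{ijkj}+a_{kjij})\,y_j^2x_k\qquad\text{for all } i,k\in[m].
\]
So $x_k>0$ forces $\mu x_i>0$ at every neighbor $i$ of $k$ in a connected graph on $m\ge2$ vertices. As some $x_k$ is positive, $\mu$ and all the $x_i$ are positive. Exchanging the roles of $\x$ and $\y$ shows that $\y$ is positive.
\end{proof}

The next statement combines Theorems 3.5 and 3.7 of \cite{CQ25}, and the passage to absolute values is taken from there; see also \cite{DLQY20}.

\begin{Thm}\label{PF}
Let $\A\in NBQ(m,n)$. Then $\max_\Sigma f$ is an M$^+$-eigenvalue and equals both $\lmax(\A)$ and $\rho_M(\A)$. If $\A$ is irreducible, then all M$^+$-eigenvalues and all nonnegative eigenvector pairs are positive.
\end{Thm}

\begin{proof}
Since $|f(\x,\y)|\le f(|\x|,|\y|)$, there is a point of $\Sigma_+$ at which $f=\max_\Sigma|f|$. This point maximizes $f$ on $\Sigma$, so the multiplier rule gives $\vg=\alpha\x$ and $\vh=\beta\y$ there, and $\alpha=\beta=f$ by \eqref{euler}. Every M-eigenvalue is a value of $f$ on $\Sigma$, so none is larger in absolute value. The last assertion follows from Lemma \ref{pos}.
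\end{proof}

\section{The Max-Min Characterization}

\begin{Thm}\label{thm:maxmin}
Every irreducible $\A\in NBQ(m,n)$ satisfies $\rho^*(\A)=\lmax(\A)=\rho_M(\A)$, and the supremum defining $\rho^*(\A)$ is attained.
\end{Thm}

\begin{proof}
By \eqref{euler} and Theorem \ref{PF}, on $\Sigma_{++}$ we have
\begin{equation}\label{chain}
v(\x,\y)\le\sum_i x_i^2\,\frac{g_i}{x_i}=f(\x,\y)\le\lmax(\A)=\rho_M(\A),
\end{equation}
with equality at the positive eigenvector pair of $\lmax(\A)$ given by that theorem.
\end{proof}

The version in \cite[Theorem 5.1]{QCX25} allows any $\A\in NBQ(m,n)$, takes the supremum over $\Sigma_+$, and omits the ratios with zero denominator. It follows from \eqref{chain} as well, with the sum restricted to $x_i>0$ and equality at a nonnegative eigenvector pair of $\lmax(\A)$.

\section{The Min-Max Characterization}

\subsection{Counterexamples}

In \cite{CQ25}, the inequality $\rho_*(\A)\ge\lmin(\A)$ is left to an argument similar to the one for $\rho^*$. The mirror image of \eqref{chain}, however, gives only $\rho_*(\A)\ge\min_{\Sigma_+}f$. This minimum may occur on the boundary of $\Sigma_+$, and then it need not be an M-eigenvalue.

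Take positive vectors $\vb\in\R^m$ and $\vc\in\R^n$, and set $a_{ijkl}=b_ic_jb_kc_l$. This rank-one tensor is symmetric and positive, hence irreducible. We have
\begin{equation}\label{rankone}
f=(\vb^\top\x)^2(\vc^\top\y)^2,\qquad
\vg=(\vb^\top\x)(\vc^\top\y)^2\,\vb,\qquad
\vh=(\vb^\top\x)^2(\vc^\top\y)\,\vc .
\end{equation}
On $\Sigma_+$, the vectors $\vg$ and $\vh$ are positive multiples of $\vb$ and $\vc$. The only nonnegative eigenvector pair is therefore $(\vb/\|\vb\|,\vc/\|\vc\|)$, and
\begin{equation}\label{unique}
\lmin(\A)=\lmax(\A)=\|\vb\|^2\|\vc\|^2 .
\end{equation}

\begin{example}\label{ex}
Let $m=n=2$ and $\vb=\vc=(3,1)^\top$. At $\x=\y=(1,1)^\top/\sqrt2$, formula \eqref{rankone} gives $\vg=\vh=16\sqrt2\,(3,1)^\top$. The Collatz ratios are $96,32,96,32$, so by \eqref{unique},
\[
\rho_*(\A)\le96<100=\lmin(\A).
\]
\end{example}

No constant factor repairs \eqref{minmax}, even in fixed dimensions.

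\begin{Thm}\label{gap}
For all $m,n\ge2$ and $\varepsilon>0$, there is a positive symmetric rank-one tensor $\A\in NBQ(m,n)$ that has exactly one M$^+$-eigenvalue and satisfies $\rho_*(\A)<\varepsilon\,\lmin(\A)$.
\end{Thm}

\begin{proof}
For $t\ge1$, take $\vb=(t,1,\dots,1)^\top\in\R^m$ and $\vc=(t,1,\dots,1)^\top\in\R^n$. By \eqref{unique}, the only M$^+$-eigenvalue exceeds $t^4$. Define $(\x,\y)\in\Sigma_{++}$ by $x_i=\alpha/b_i$ and $y_j=\beta/c_j$, where $\alpha,\beta>0$ are normalizing constants. Then $\alpha=x_2\le1$, $\beta=y_2\le1$, $\vb^\top\x=m\alpha$ and $\vc^\top\y=n\beta$. By \eqref{rankone},
\[
\frac{g_i}{x_i}=mn^2\beta^2b_i^2\le mn^2t^2,\qquad
\frac{h_j}{y_j}=m^2n\alpha^2c_j^2\le m^2nt^2 .
\]
Hence $\rho_*(\A)/\lmin(\A)\le mn\max\{m,n\}/t^2$, which is below $\varepsilon$ for large $t$.
\end{proof}

\subsection{A corrected characterization}

If a matrix $A$ and a positive vector $\x$ satisfy $A\x\le\mu\x$, a familiar device is to raise the diagonal of $A$ until equality holds. Here one set of diagonal entries must close the gaps in two systems, $\vg\le\mu\x$ and $\vh\le\mu\y$. By \eqref{euler}, the two gaps have the same weighted total. We can therefore use the standard product formula for a nonnegative table with prescribed marginals.

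\begin{Thm}\label{thm:minmax}
Let $\A\in NBQ(m,n)$ be irreducible. Then the infimum defining $\rho_*(\A)$ is attained and positive, and
\[
\rho_*(\A)=\min\{\lmin(\B):\B\in NBQ(m,n),\ \B\ge\A\}.
\]
The minimum is reached at a tensor $\B$ that agrees with $\A$ off the diagonal.
\end{Thm}

\begin{proof}
Any $\B\ge\A$ is irreducible, so $\lmin(\B)$ has a positive eigenvector pair by Lemma \ref{pos}. At that pair, every Collatz ratio of $\B$ equals $\lmin(\B)$, and those of $\A$ are no larger. Thus $\rho_*(\A)\le\lmin(\B)$.

It remains to make $\mu=\rho_*(\A)$ an M$^+$-eigenvalue by raising diagonal entries. Choose a sequence in $\Sigma_{++}$ along which $u\to\mu$. By compactness, we may assume that it converges to some $(\x,\y)\in\Sigma_+$. The inequalities $\vg\le u\x$ and $\vh\le u\y$ hold along the sequence, so $\vg\le\mu\x$ and $\vh\le\mu\y$ at the limit. Lemma \ref{pos} gives $\mu>0$ and $(\x,\y)\in\Sigma_{++}$, and then $u(\x,\y)=\mu$.

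At this pair, define the numbers $p_i=\mu-g_i/x_i\ge0$ and $q_j=\mu-h_j/y_j\ge0$. By \eqref{euler},
\[
\sum_i p_ix_i^2=\sum_j q_jy_j^2=\mu-f(\x,\y)=:\delta .
\]
If $\delta=0$, then all $p_i$ and $q_j$ vanish, and we take $\B=\A$. Otherwise, obtain $\B$ by adding $p_iq_j/\delta$ to each $a_{ijij}$. By \eqref{gh}, this increases $g_i$ and $h_j$, respectively, by
\[
\sum_j\frac{p_iq_j}{\delta}\,x_iy_j^2=p_ix_i
\qquad\text{and}\qquad
\sum_i\frac{p_iq_j}{\delta}\,x_i^2y_j=q_jy_j .
\]
Their new values are $\mu x_i$ and $\mu y_j$. So $\mu$ is an M$^+$-eigenvalue of $\B$, and by the first paragraph it is the smallest one.
\end{proof}

We recover the bounds of \cite[Theorem 4.4]{CQ25}, along with the exact range of validity of \eqref{minmax}.

\begin{Cor}
Let $\A\in NBQ(m,n)$ be irreducible. Every M$^+$-eigenvalue $\lambda$ of $\A$ satisfies $0<\rho_*(\A)\le\lambda\le\rho^*(\A)$. Moreover, \eqref{minmax} holds if and only if $\lmin(\A)$ cannot be lowered by increasing diagonal entries of $\A$.
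\end{Cor}

\begin{proof}
The upper bound follows from Theorem \ref{thm:maxmin}. The rest follows from Theorem \ref{thm:minmax}, in which $\B=\A$ is admissible and the minimum may be restricted to diagonal increases.
\end{proof}

\begin{example}\label{ex2}
Apply the diagonal construction to the pair in Example \ref{ex}, with $\mu=96$. Then $(p_1,p_2)=(q_1,q_2)=(0,64)$ and $\delta=32$, so the only change is that $a_{2222}$ grows from $1$ to $129$. All four Collatz ratios become $96$. Increasing one entry has thus lowered $\lmin$ from $100$ to at most $96$.
\end{example}

\section{Final Remarks}

Monotonicity explains why \eqref{maxmin} and \eqref{minmax} behave differently. Each Collatz ratio is a nondecreasing function of the entries of $\A$. So is every quantity built from these ratios by taking infima and suprema over sets that do not depend on $\A$. The eigenvalue $\lmax$ shares this property, but by Example \ref{ex2} the eigenvalue $\lmin$ does not. Hence no formula of that kind gives $\lmin$ for all positive symmetric tensors. Theorem \ref{thm:minmax} says that $\rho_*$ comes as close from below as monotonicity permits: on irreducible nonnegative tensors, it is the largest nondecreasing function bounded above by $\lmin$.

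Example \ref{ex} also shows that uniqueness of the M$^+$-eigenvalue does not imply $\rho_*=\rho^*$, contrary to the remark following \cite[Theorem 4.8]{CQ25}. It would be useful to have conditions for this equality that can be checked directly from the entries.

\end{document}
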